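# Scaling limits of the number of above-average observations in nonnegative continuous data

Claude

*Autonomous unpublished manuscript*

**Let $N_n^+$ count the observations that exceed the sample mean in a random sample of size $n$ from a nonatomic law on $[0,\infty)$. Brown, Cohen, Tang, and Yam found that $N_n^+/n^\alpha$ has a Mittag-Leffler limit when the tail is asymptotic to a multiple of $x^{-\alpha}$, $0<\alpha<1$. We ask which limits can occur when nothing is assumed about the tail. We prove that if $N_n^+/a_n$, with no centering, has a nondegenerate limit in distribution for some constants $a_n>0$, then the limit is, up to scale, Mittag-Leffler with index in $(0,1)$, exponential, or geometric. We find the exact domain of attraction of each law. The Mittag-Leffler law of index $\alpha$ occurs exactly when the tail varies regularly with index $-\alpha$. The exponential and geometric laws require a slowly varying tail together with an explicit further condition. The count converges to a finite limit without normalization only if that limit is geometric or equal to one.**

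sample mean | regular variation | Mittag-Leffler law | geometric law | domain of attraction

> **Significance**
>
> In heavy-tailed data, almost everything is below average, and the number of exceptions can remain random even in very large samples. For independent observations from one nonnegative continuous distribution, we list every form that this randomness can take after rescaling. Each form identifies the tail index of the population.

The number $N_n^+$ of observations above the sample mean is one of the simplest measures of the asymmetry of a sample. Brown et al. (1) (hereafter BCTY) needed its asymptotic distribution to prove Taylor's law for the local upper semivariance. They also used it to choose the number of order statistics in the Hill estimator. Their limit theorem assumes a power-law tail, and it prompts a question. What else could the limit be, and what does the existence of a limit reveal about the population?

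The count ties together two distant parts of the tail. When the mean is infinite, the sample mean is typically governed by the largest observations, but the counting takes place at a level $n$ times smaller than their sum. An irregularity of the tail at the first level might therefore be cancelled by an irregularity at the second. We show that such cancellation never produces a nondegenerate scaling limit, and we determine all the limits that do occur.

Section 1 sets notation, and Section 2 reviews earlier work. Section 3 states the classification. Section 4 gives examples. The *Appendix* contains the proofs.

## 1. Preliminary

Throughout, $X,X_1,X_2,\ldots$ are independent, identically distributed, nonnegative, and nonatomic, as in BCTY. Put $\overline F(x):=\mathbb P(X>x)$ and

$$S_n:=\sum_{i=1}^nX_i,\qquad T_n:=S_n/n,\qquad N_n^+:=\#\{i\le n:X_i>T_n\}.$$

We write $f\in RV_\rho$ if $f(\lambda x)/f(x)\to\lambda^\rho$ as $x\to\infty$ for every $\lambda>0$. Functions in $RV_0$ are slowly varying. Let $Q(u):=\inf\{x:\overline F(x)\le u\}$ for $0<u<1$, so that $\overline F(Q(u))=u$. Define

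$$h(t):=t\,\overline F\!\left(\frac{Q(1/t)}{t}\right)\ge1,\qquad t>1. \tag{1}$$

Thus $h(n)$ is the expected number of observations above one $n$th of a typical sample maximum.

For $0<\alpha<1$, let $U_\alpha$ have Laplace transform $e^{-s^\alpha}$. The variable $V_\alpha:=U_\alpha^{-\alpha}/\Gamma(1-\alpha)$ has a Mittag-Leffler law of index $\alpha$. Let $V_0$ be exponential with mean one. For $0\le\alpha<1$ and $q\geq 0$,

$$\mathbb E V_\alpha^q=\frac{\Gamma(1+q)}{\Gamma(1+\alpha q)\Gamma(1-\alpha)^q},\qquad \mathbb P(V_\alpha\le z)\sim z\quad(z\downarrow0). \tag{2}$$

For $0<p\le1$, the law $\mathrm{Geo}(p)$ gives probability $p(1-p)^{j-1}$ to $j=1,2,\ldots$.

## 2. Background and Prior Results

David (2) found the asymptotic distribution of the proportion of a normal sample that lies above its mean. For infinite means, the closest result known to us is theorem 9 of BCTY: if $\overline F(x)\sim cx^{-\alpha}$ with $0<\alpha<1$, then

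$$N_n^+/n^\alpha\xrightarrow{d}V_\alpha. \tag{3}$$

We know of no converse to Eq. **3**, and of no limit theorem for $N_n^+$ under slow variation.

Our model for a converse is the theorem of Darling and Kac (3), in which the Mittag-Leffler laws exhaust the limits of a class of occupation times. Converse theorems for self-normalized sums are due to Chistyakov and Götze (4), Mason and Zinn (5), and, recently, Pavlenkov (6), among others. Those statistics compare the sum with its leading terms. They do not involve the second level of the tail that appears in Eq. **1**.

Geometric limits are known for the number of observations within a fixed distance of the maximum [Pakes and Steutel (7)]. The number of ties for the maximum of a discrete sample can stay bounded in probability while its law oscillates [Eisenberg et al. (8) and Baryshnikov et al. (9)]. Continuous laws concentrated near widely separated points imitate such ties, and they are the main obstacle in *Theorem 2* below.

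We use Karamata's theorem, Potter's bounds, and three classical facts about sums [Bingham et al. (10), Feller (11), and Darling (12)]:

- **(F1)** If $\overline F\in RV_{-\alpha}$ with $0<\alpha<1$, then $S_n/Q(1/n)\xrightarrow{d}\Gamma(1-\alpha)^{1/\alpha}U_\alpha$.
- **(F2)** If $\overline F\in RV_{-1}$, then $S_n/c_n\xrightarrow{p}1$ for some constants $c_n$.
- **(F3)** If $\overline F\in RV_0$, then $S_n/\max_{i\le n}X_i\xrightarrow{p}1$.

## 3. Limit Laws for the Number of Observations Exceeding the Sample Mean

**A. The Classification.** Our main result makes no assumption on the tail or on the normalizing constants.

**Theorem 1.** *Let $X$ be nonnegative and nonatomic. There are constants $a_n>0$ such that $N_n^+/a_n$ converges in distribution to a nondegenerate random variable $Z$ if and only if one of the following holds.*

1) *$\overline F\in RV_{-\alpha}$ for some $0<\alpha<1$. In this case $N_n^+/h(n)\xrightarrow{d}V_\alpha$.*
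2) *$\overline F\in RV_0$, $h\in RV_0$, and $h(t)\to\infty$. In this case $N_n^+/h(n)\xrightarrow{d}V_0$.*
3) *$\overline F\in RV_0$ and $h(t)\to1/p$ for some $0<p<1$. In this case $N_n^+\xrightarrow{d}\mathrm{Geo}(p)$.*

*In each case, $Z$ is distributed as a positive multiple of the stated limit.*

The convergence in case 1 is a routine extension of Eq. **3**. The main content of the theorem is that the list is complete. It also gives the exact range of the normalization used by BCTY.

**Corollary 1.** *Let $0<\alpha<1$ and $\ell(x):=x^\alpha\overline F(x)$. Then $N_n^+/n^\alpha$ has a nondegenerate limit in distribution if and only if $\ell\in RV_0$ and $\ell(x\overline F(x))/\ell(x)$ tends to some $c\in(0,\infty)$. The limit is $cV_\alpha$.*

**Remark 1.** The ratio of the upper semivariance to the local upper semivariance of BCTY is $N_n^+/(n-1)$, so *Theorem 1* classifies the scaling limits of that ratio as well. We do not treat limits that require centering.

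**B. Bounded Counts.** We shall see that the constants in *Theorem 1* must either converge or tend to infinity. The next theorem covers the first possibility, including degenerate limits.

**Theorem 2.** *Let $X$ be nonnegative and nonatomic. Then $N_n^+$ converges in distribution to a finite random variable if and only if $\overline F\in RV_0$ and $h(t)\to1/p$ for some $0<p\le1$. The limit is $\mathrm{Geo}(p)$.*

The proof studies the limiting probability that the count exceeds a large number $j$, using exponential tilting in the manner of Bahadur and Ranga Rao (13). If slow variation failed, the constant in front of the exponential rate would satisfy an identity that cannot survive analytic continuation.

**C. Diverging Counts.** When $a_n\to\infty$, the count behaves like $n\overline F(T_n)$. We separate the two levels of the tail by treating the outer function $\overline F$ as an unknown monotone function.

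**Proposition 1.** *Let $X$ be nonnegative and nonatomic with $\mathbb EX=\infty$. Let $G$ be positive and nonincreasing on $(0,\infty)$, and let $b_n>0$. If $G(T_n)/b_n\xrightarrow{d}Z$ with $Z$ nondegenerate, then $\overline F\in RV_{-\alpha}$ for some $0\le\alpha\le1$. If $\alpha<1$, then $Z\overset{d}{=}CV_\alpha^\theta$ for some $C,\theta>0$.*

## 4. Examples

**A. A Family That Attains Every Limit.** Let $\overline F(x)=\exp\{-c(\log x)^\beta\}$ for $x\ge1$, where $c>0$. For $0<\beta<1$, the tail is slowly varying, and for large $s$,

$$\log h(e^s)=s\left\{1-\left(1-c^{1/\beta}s^{1-1/\beta}\right)^\beta\right\}\sim\beta c^{1/\beta}s^{2-1/\beta}.$$

The derivative of the middle expression tends to zero, so $h\in RV_0$. *Theorems 1* and *2* give the following limits, with a transition at $\beta=1/2$.

| Parameters | Limit |
|---|---|
| $0<\beta<1/2$ | $N_n^+\xrightarrow{p}1$ |
| $\beta=1/2$ | $N_n^+\xrightarrow{d}\mathrm{Geo}(e^{-c^2/2})$ |
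| $1/2<\beta<1$ | $N_n^+/h(n)\xrightarrow{d}V_0$ |
| $\beta=1$, $c<1$ | $N_n^+/n^c\xrightarrow{d}V_c$ |

**B. Slow Variation Is Not Sufficient.** Let $\overline F(e^l)=e^{-g(l)}$, where $g(l)=(2+\sin\log\log l)\sqrt l$ for large $l$. Then $\overline F\in RV_0$. At $t=e^{g(l)}$,

$$\log h(t)=g(l)-g(l-g(l))=\tfrac12(2+\sin\log\log l)^2+o(1).$$

Thus $h$ is bounded and does not converge. No sequence $a_n$ gives $N_n^+/a_n$ a nondegenerate limit.

## Appendix

We write $N_n$ for $N_n^+$. If $\mathbb EX<\infty$, the strong law and the Glivenko–Cantelli theorem give $N_n/n\to\overline F(\mathbb EX)\in(0,1)$ almost surely. Both sides of the equivalences in *Theorems 1* and *2* are then false. So we assume from now on that $\mathbb EX=\infty$. Then $T_n\to\infty$ and $N_n/n\to0$ almost surely.

Part A deduces *Theorem 1* from *Proposition 1* and *Theorem 2*, which are proved in parts B and C.

### A. Proofs of Theorem 1 and Corollary 1

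**Lemma A.1.** *Let $Z$ be nondegenerate.*

1) *If $N_n/a_n\xrightarrow{d}Z$, then $a_n$ has a limit in $(0,\infty]$.*
2) *If $a_n\to\infty$, then $N_n/a_n\xrightarrow{d}Z$ if and only if $n\overline F(T_n)/a_n\xrightarrow{d}Z$.*

*Proof.* With probability tending to one, $X_{n+1}\le T_n$, and then $N_{n+1}\ge N_n$. If $a_{n+1}/a_n\le\rho<1$ infinitely often, then $Z$ would be stochastically smaller than $\rho Z$, forcing $Z=0$. Hence $\liminf a_{n+1}/a_n\ge1$. It follows that every number between $\liminf a_n$ and $\limsup a_n$ is a limit point of $(a_n)$.

Zero is not a limit point, because $N_n\ge1$ almost surely for $n\geq2$. If $a$ is a finite limit point, then $aZ$ is almost surely a positive integer. This is possible for only countably many $a$, which proves part 1.

In part 2, either convergence forces $a_n/n\to0$, since $N_n/n$ and $\overline F(T_n)$ tend to zero. For $z>0$, let $K_n(z)$ count the observations above $Q(za_n/n)$. This count is binomial, and $K_n(z)/a_n\xrightarrow{p}z$. If $n\overline F(T_n)/a_n<z$, then $N_n\le K_n(z)$. If $n\overline F(T_n)/a_n>z$, then $N_n\ge K_n(z)$. The equivalence follows. ∎

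**Lemma A.2.** *Let $\overline F\in RV_0$ and $y_n(\gamma):=(\gamma/n)Q(\gamma/n)$. For $\gamma,t>0$,*

$$\mathbb P\{T_{\lfloor nt\rfloor}>y_n(\gamma)\}\to1-e^{-\gamma t},\qquad n\overline F(y_n(\gamma))=\gamma h(n/\gamma).$$

*Proof.* For every $c>0$, we have $n\overline F(cQ(\gamma/n))\to\gamma$. So the maximum of $\lfloor nt\rfloor$ observations exceeds $cQ(\gamma/n)$ with probability tending to $1-e^{-\gamma t}$. Apply (F3). The second formula is Eq. **1**. ∎

*Proof of Theorem 1: sufficiency.* In case 1, $Q(1/t)/t\in RV_{1/\alpha-1}$, so $h\in RV_\alpha$. By (F1) and regular variation,

$$\frac{n\overline F(T_n)}{h(n)}=\frac{\overline F(S_n/n)}{\overline F(Q(1/n)/n)}\xrightarrow{d}V_\alpha.$$

In case 2, $n\overline F(y_n(\gamma))/h(n)\to\gamma$, so *Lemma A.2* and monotonicity give $n\overline F(T_n)/h(n)\xrightarrow{d}V_0$. *Lemma A.1* completes both cases. Case 3 is contained in *Theorem 2*.

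*Necessity.* If $a_n$ has a finite limit, *Theorem 2* gives case 3. Otherwise $a_n\to\infty$ by *Lemma A.1*, and *Proposition 1* applies with $G=\overline F$ and $b_n=a_n/n$. Thus $\overline F\in RV_{-\alpha}$ with $0\le\alpha\le1$.

If $\alpha=1$, then (F2) gives $\overline F(T_n)/\overline F(c_n/n)\xrightarrow{p}1$, which contradicts the nondegeneracy of $Z$. If $0<\alpha<1$, we are in case 1.

If $\alpha=0$, then $Z\overset{d}{=}CV_0^\theta$. Comparing quantiles by *Lemma A.2* (see Eq. **B.1** below) gives

$$\gamma h(n/\gamma)/a_n\to C\gamma^\theta\qquad(\gamma>0).$$

Hence $h(n)\sim Ca_n\to\infty$. Since $h(t)/t$ is monotone, we also get $h\in RV_{1-\theta}$. Now $h(t)=\overline F(Q(1/t)/t)/\overline F(Q(1/t))$ and $Q(1/t)/t\to\infty$. Potter's bounds give $1\le h(t)=O(t^\varepsilon)$ for every $\varepsilon>0$. Therefore $\theta=1$, and we are in case 2.

The last assertion follows from the convergence of types theorem. ∎

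*Proof of Corollary 1.* By *Theorem 1* and convergence of types, a nondegenerate limit exists exactly when one of the three cases holds and $h(n)/n^\alpha\to c\in(0,\infty)$. The index of regular variation of $h$ then forces case 1 with this same $\alpha$. At $x=Q(1/t)$, we have $h(t)/t^\alpha=\ell(x\overline F(x))/\ell(x)$. General $x$ are covered because $Q(\overline F(x))\sim x$. ∎

### B. Proof of Proposition 1

Let $\kappa(p):=\inf\{z:\mathbb P(Z\le z)\ge p\}$ for $0<p<1$. Because $G$ is nonincreasing, for any integers $n_k\to\infty$ and thresholds $y_k>0$,

$$\begin{aligned}\limsup\mathbb P(T_{n_k}>y_k)<p&\ \Longrightarrow\ \limsup G(y_k)/b_{n_k}\le\kappa(p),\\ \liminf\mathbb P(T_{n_k}>y_k)>p&\ \Longrightarrow\ \liminf G(y_k)/b_{n_k}\ge\kappa(p).\end{aligned} \tag{B.1}$$

**Limit tails.** Put $D(x):=\mathbb E\min(1,X^2/x^2)$. Let $\mathcal L$ be the set of subsequential limits, as $x\to\infty$, of the functions $y\mapsto\overline F(xy)/D(x)$ on $(0,\infty)$. Limits are taken to be right-continuous, and convergence is at continuity points. By Helly's theorem, $\mathcal L$ is nonempty and compact. Each $H\in\mathcal L$ has

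$$\sigma_H^2:=1-2\int_0^1yH(y)\,dy\ge0.$$

If $H$ is the limit along $(x_k)$, then for $\lambda>0$,

$$\frac{D(\lambda x_k)}{D(x_k)}\to D_H(\lambda):=\lambda^{-2}\left(1+2\int_1^\lambda yH(y)\,dy\right)>0.$$

So $\mathcal L$ contains every rescaling $H(\lambda\,\cdot)/D_H(\lambda)$. Write $H_\alpha(y):=(1-\alpha/2)y^{-\alpha}$ for $0\le\alpha\le2$. Letting $\lambda$ tend to $0$ or $\infty$ and using Karamata's theorem gives two rules.

- **(K1)** If $\sigma_H>0$ or $\int_1^\infty yH(y)\,dy<\infty$, then $H_2\in\mathcal L$.
- **(K2)** If $\sigma_H=0$ and $H$ varies regularly with index $-\alpha$ at $0$ or at $\infty$, then $H_{\min(\alpha,2)}\in\mathcal L$.

**Limit processes.** Fix $H\in\mathcal L$ and a corresponding sequence $(x_k)$. Put $n_k:=1/D(x_k)$ and $d_k:=\mathbb E\min(X,x_k)$. For $t>0$,

$$\frac{S_{\lfloor n_kt\rfloor}-\lfloor n_kt\rfloor d_k}{x_k}\xrightarrow{d}Y(t)\quad\text{in }(-\infty,\infty].$$

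Here $Y$ is a Lévy process with Gaussian variance $\sigma_H^2$ and no negative jumps. Jumps larger than $y$ occur at rate $H(y)$, and $Y$ is sent to $+\infty$ at rate $H(\infty)$.

To see this, apply the convergence criterion for triangular arrays [Gnedenko and Kolmogorov (14), §25] to $\min(X_i/x_k,M)$ with $M\geq1$. The squared means are negligible, because $\mathbb EX^2=\infty$ implies $d_k^2=o(\mathbb E\min(X,x_k)^2)$. Then let $M\to\infty$, noting that one observation above $Mx_k$ adds at least $M-1$ to the tight sum obtained with $M=1$.

For real $y$, put $y_k(y):=d_k+yx_k/n_k$. Taking limits along a fixed nonprincipal ultrafilter, define

$$\pi(y,t):=\lim\mathbb P\{T_{\lfloor n_kt\rfloor}>y_k(y)\},\qquad R(y,t):=\lim G(y_k(y))/b_{\lfloor n_kt\rfloor}.$$

We use $R$ only where $0<\pi<1$. There it is finite, and

$$\mathbb P\{Y(t)>ty\}\le\pi(y,t)\le\mathbb P\{Y(t)\ge ty\},\qquad \kappa(\pi)\le R\le\kappa(\pi+), \tag{B.2}$$

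$$R(y,t)R(y',t')=R(y,t')R(y',t). \tag{B.3}$$

At every continuity point $x>0$ of $H$, the small-time behavior of Lévy processes [Sato (15), corollary 8.9] gives

$$\pi(x/t,t)/t\to H(x)\qquad(t\downarrow0). \tag{B.4}$$

**Lemma B.1.** *Some $H\in\mathcal L$ has $\int_1^\infty H=\infty$. For this $H$, $Y(t)/t\to\infty$ almost surely as $t\to\infty$.*

*Proof.* Otherwise, $\lambda D_H(\lambda)\to0$ as $\lambda\to\infty$ for every $H\in\mathcal L$. Since $D_H(\lambda)$ is continuous in $H$, compactness gives a finite set $\Lambda\subset[2,\infty)$ with the following property. For every large $x$, some $\lambda\in\Lambda$ satisfies $\lambda xD(\lambda x)\le xD(x)/2$.

Iteration gives $x_i\to\infty$ with $x_{i+1}/x_i$ bounded and $\sum x_iD(x_i)<\infty$. Since $D$ is nonincreasing and $\overline F\le D$, we get $\mathbb EX<\infty$, a contradiction. The second assertion is the strong law. ∎

**Lemma B.2.** *For each $\varepsilon>0$, there is $\delta>0$ such that, for all large $n$, all $y$, and all $n\le m\le(1+\delta)n$,*

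$$\mathbb P(T_m>y)\le\mathbb P(T_n>y)+\varepsilon.$$

*Proof.* Take $K>1$ and $\delta=K^{-2}$. Choose $x$ with $nD(x)=K$, so that $x\to\infty$ with $n$. Put $d=\mathbb E\min(X,x)$ and $W_i=S_i-id$. Truncation at $x$ and Chebyshev's inequality give

$$\mathbb P(W_n<-Kx)\le1/K,\qquad\mathbb P(W_m-W_n>x)\le2(m-n)D(x)\le2/K.$$

Suppose that neither event occurs and that $T_n\le y<T_m$. With $z=n(y-d)$, we have $-Kx\le W_n\le z$ and $W_n+x\ge W_m>mz/n\ge z-x$. Thus $W_n\in[z-2x,z]$.

By the inequality of Esseen (16), $S_n$ falls in any given interval of length $x$ with probability at most

$$C\{n\,\mathbb E\min(1,(X_1-X_2)^2/x^2)\}^{-1/2},$$

where $C$ is absolute. Let $\mu$ be a median of $X$. Restricting to $X_2\le\mu$ and $X_1\ge2\mu$ bounds the expectation below by $\{D(x)-4\mu^2/x^2\}/8$. This exceeds $D(x)/9$ for large $x$. Hence $\mathbb P(T_n\le y<T_m)\le3/K+6C/\sqrt K$. Take $K$ large. ∎

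**Lemma B.3.** *$Z$ has no atoms. Hence $\kappa$ is positive and strictly increasing.*

*Proof.* Let $0<p<p'<1$ with $\kappa(p)>0$. Choose $y_n$ with $\mathbb P(T_n>y_n)=(p+p')/2$. *Lemma B.2* and Eq. **B.1** give $\delta>0$ such that

$$\liminf_n\ \min_{n\le m\le(1+\delta)n}b_m/b_n\ge\kappa(p)/\kappa(p').$$

By iteration, $\liminf_n\min_{n\le m\le\lambda n}b_m/b_n>0$ for every $\lambda>1$. If $Z$ has a positive atom, we can arrange $\kappa(p)=\kappa(p')$, and then this lower limit is at least one.

Now take any $0<p<p'<1$ with $\kappa(p')>0$, and take $H$ from *Lemma B.1*. Choose $t$ so small that $\mathbb P\{Y(t)\ge1\}<p$. Choose $t'>t$ so large that $\mathbb P\{Y(t')>t'/t\}>p'$. Eq. **B.1** for the thresholds $y_k(1/t)$ gives

$$\limsup_k b_{\lfloor n_kt'\rfloor}/b_{\lfloor n_kt\rfloor}\le\kappa(p)/\kappa(p').$$

Since $Z$ is nondegenerate, the right side can be made less than one, which excludes a positive atom. An atom at zero would allow the right side to be zero, which is also excluded. ∎

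**Lemma B.4.** *There is at most one $\alpha\in(0,2]$ with $H_\alpha\in\mathcal L$, and it satisfies $\alpha\le1$. If $\alpha<1$, then $Z\overset{d}{=}CV_\alpha^\theta$ with $C,\theta>0$. If $\alpha=1$, then $-\log\kappa(p)\sim C/p$ as $p\downarrow0$, with $C>0$.*

*Proof.* Suppose $\alpha\ne1$. Then $Y(t)-\beta t$ is strictly stable for some $\beta$. Put $W=Y(1)-\beta$ and $\psi(v)=\kappa(\mathbb P(W>v))$ for $v>0$. The function $\psi$ is positive, strictly decreasing, and right-continuous. By Eq. **B.2**,

$$R(\beta+y,t)=\psi(yt^{1-1/\alpha})$$

whenever the argument of $\psi$ avoids a countable set. Eq. **B.3** and right-continuity give $\psi(\lambda v)\psi(v')=\psi(v)\psi(\lambda v')$ for all $\lambda,v,v'>0$. So $\psi$ is a multiple of a negative power.

In particular $\psi(0+)=\infty$, which forces $\mathbb P(W>0)=1$. Since $\mathbb EW=0$ when $\alpha>1$, we get $\alpha<1$. Then $W$ is a multiple of $U_\alpha$ in law, and $Z\overset{d}{=}\psi(W)\overset{d}{=}CV_\alpha^\theta$.

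If $\alpha=1$, then $Y(t)/t\overset{d}{=}Y(1)+\frac12\log t$. The same argument, with translations in place of dilations, gives $Z\overset{d}{=}Ce^{-\theta Y(1)}$ with $\theta>0$. The assertion follows from $\mathbb P\{Y(1)>v\}\sim1/(2v)$.

Finally, the law of $Z$ determines $\alpha$. We have $\mathbb E|\log Z|=\infty$ exactly when $\alpha=1$. For $\alpha<1$, Eq. **2** shows that the skewness of $\log Z$ is a fixed nonzero multiple of $(1-\alpha^3)/(1-\alpha^2)^{3/2}$, which is strictly increasing in $\alpha$. ∎

In particular $H_2\notin\mathcal L$. By (K1), every $H\in\mathcal L$ has $\sigma_H=0$ and is positive everywhere.

**Lemma B.5.** *For $H\in\mathcal L$ and $\mu>1$, the function $\rho(x):=H(x)/H(\mu x)$ is monotone.*

*Proof.* Fix $\lambda>1$ and $a>0$. Put $c(t):=\lim b_{\lfloor n_kt\rfloor}/b_{\lfloor n_k\lambda t\rfloor}$, so that $R(y,\lambda t)=c(t)R(y,t)$. Suppose that $H$ is continuous at $x,\lambda x,\mu x,\lambda\mu x$, and that $\rho(x)<a<\rho(\lambda x)$. With $y=x/t$ and $y'=\mu x/(at)$, Eq. **B.4** gives

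$$\begin{aligned}\pi(y,t)&\sim tH(x),&\pi(y',at)&\sim atH(\mu x),\\ \pi(y,\lambda t)&\sim\lambda tH(\lambda x),&\pi(y',\lambda at)&\sim\lambda atH(\lambda\mu x).\end{aligned}$$

Since $\kappa$ is strictly increasing, $R(y,t)<R(y',at)$ and $R(y,\lambda t)>R(y',\lambda at)$ for small $t$. Hence $c(t)>c(at)$ for all small $t$. In the same way, $\rho(x')>a>\rho(\lambda x')$ at another such point $x'$ gives $c(t)<c(at)$ for all small $t$. So the steps $x\mapsto\lambda x$ cannot carry $\rho$ across the same level in both directions.

Choose $x_0$ so that $H$ is continuous at $x_02^q$ and $\mu x_02^q$ for all dyadic rationals $q$. A sequence that is not monotone crosses some level in both directions. Therefore $\rho$ is monotone on each of the nested sets $\{x_02^{i/2^m}:i\in\mathbb Z\}$, and so on their dense union. Right-continuity completes the proof. ∎

*Proof of Proposition 1.* If $\mathcal L=\{H_0\}$, then $\overline F\in RV_0$. The thresholds of *Lemma A.2* and the argument of *Lemma B.4* show that $\kappa(1-e^{-v})=Cv^\theta$ with $\theta>0$. Thus $Z\overset{d}{=}CV_0^\theta$.

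Otherwise, $\mathcal L$ contains a nonconstant $H$. By *Lemma B.5*, $H(x)/H(\mu x)$ has limits as $x\to0$ and as $x\to\infty$. These limits are multiplicative and monotone in $\mu$, so they equal $\mu^{\alpha_0}$ and $\mu^{\alpha_\infty}$ with $\alpha_0,\alpha_\infty\in[0,\infty]$. Both indices are finite, by the integrability of $yH(y)$ at zero and by (K1). They cannot both vanish, since the monotone ratios would then be identically one. By (K2) and *Lemma B.4*, $H_\alpha\in\mathcal L$ for exactly one $\alpha\in(0,1]$.

Now let $H\in\mathcal L$ be arbitrary. Use Eq. **B.3** with $y=x/t$, $y'=x'/t$, and $t'=\lambda t$, and let $t\downarrow0$. The identities below follow from Eq. **B.4** at continuity points, and then everywhere by right-continuity.

- If $\alpha<1$, then $\kappa(p)\sim Cp^\theta$ by Eq. **2**. We obtain $H(x)H(\lambda x')=H(\lambda x)H(x')$. So $H$ is a multiple of a power, and $H\in\{H_0,H_\alpha\}$.
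- If $\alpha=1$, take logarithms first. The function $f=1/H$ satisfies $f(\lambda x)-f(\lambda x')=\lambda\{f(x)-f(x')\}$. Letting $x'\downarrow0$ shows that $f$ is affine.

In both cases $1/H(x)=c_0+c_1x^\alpha$ with $c_0,c_1\ge0$. Thus $H(2x)/H(x)$ is identically $2^{-\alpha}$, identically one, or strictly decreasing with values in $(2^{-\alpha},1)$.

Suppose that some $H\in\mathcal L$ has $c_0>0$. Then the continuous function $e(x):=\overline F(2x)/\overline F(x)$ exceeds some $\tau\in(2^{-\alpha},1)$ at arbitrarily large $x$. Along a sequence $(x_k)$ that produces $H_\alpha$, we have $e<\tau$ on $[x_k,2x_k]$ for large $k$. Let $x_k'$ be the first point after $x_k$ where $e=\tau$. A limit tail along $(x_k')$ has $H(2)/H(1)=\tau\ge H(1)/H(1/2)$, which fits none of the three possibilities. Hence $\mathcal L=\{H_\alpha\}$, and $\overline F\in RV_{-\alpha}$. ∎

### C. Proof of Theorem 2

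Let $E_1,E_2,\ldots$ be independent standard exponential variables, and let $\Gamma_j:=E_1+\cdots+E_j$. For $s>\max(u,v)$, define

$$\zeta_s(v,u):=\frac{Q(v/s)}{sQ(u/s)}.$$

This function is nonincreasing in $v$ and nondecreasing in $u$.

**Lemma C.1.** *Suppose that $s_k\to\infty$ and $\zeta_{s_k}\to\zeta\in[0,\infty]$ almost everywhere. For $t>0$ and $j\ge1$, every limit point of $\mathbb P(N_{\lfloor s_kt\rfloor}>j)$ lies between*

$$\mathbb P\left\{\sum_{i=1}^j\zeta(\Gamma_i/t,\Gamma_{j+1}/t)<t\right\}$$

*and the same probability with $\le$ in place of $<$.*

*Proof.* Order the sample as $X_{(1)}>\cdots>X_{(n)}$. Then $N_n>j$ exactly when

$$\sum_{i\le j}\frac{X_{(i)}}{nX_{(j+1)}}+\sum_{i>j}\frac{X_{(i)}}{nX_{(j+1)}}<1. \tag{C.1}$$

Once $X_{(j+1)}\ge M$, the second sum is at most $n^{-1}\sum_i\min(1,X_i/M)$. It therefore tends to zero in probability. Write $X_{(i)}=Q(\Theta_{(i)})$, where $\Theta_{(1)}<\cdots<\Theta_{(n)}$ are uniform order statistics. For $n=\lfloor s_kt\rfloor$, the vector $(s_k\Theta_{(i)})_{i\le j+1}$ converges to $(\Gamma_i/t)_{i\le j+1}$ in total variation, by Scheffé's lemma. The result follows. ∎

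**Sufficiency.** Let $\overline F\in RV_0$ and $h\to1/p$. For $c,v>0$, slow variation gives

$$s\overline F\{cQ(v/s)/s\}\sim v\,h(s/v)\to v/p.$$

Compare this with $s\overline F(Q(u/s))=u$. Since $c$ is arbitrary,

$$\zeta_s(v,u)\to\infty\quad(v<pu),\qquad\zeta_s(v,u)\to0\quad(v>pu). \tag{C.2}$$

*Lemma C.1* gives $\mathbb P(N_n>j)\to\mathbb P(\Gamma_1>p\Gamma_{j+1})=(1-p)^j$.

**Necessity.** Suppose that $N_n\xrightarrow{d}N<\infty$. Put

$$q_j:=\mathbb P(N>j),\qquad r:=\limsup_j q_j^{1/j}.$$

*Step 1: blocks.* Take any sequence $s_k\to\infty$, and put $x_k(v):=Q(v/s_k)$. By monotonicity and diagonal selection, we may pass to a subsequence along which $\zeta_{s_k}\to\zeta$ almost everywhere and $x_k(v)/x_k(v')$ converges in $[0,\infty]$ for all rational $v,v'>0$.

A *block* is a maximal open interval $B\subset(0,\infty)$ such that $x_k(v)/x_k(v')$ is bounded in $k$ for all $v,v'\in B$. Blocks are disjoint, so there are at most countably many. Choose a rational $v_B$ in each. Along a further subsequence,

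$$\frac{x_k(v)}{x_k(v_B)}\to x_B(v)\in(0,\infty)\quad(v\in B),\qquad\frac{s_kx_k(u)}{x_k(v_B)}\to y_B(u)\in[0,\infty]\quad(u>0),$$

with monotone limits.

Call $u$ *attached* to $B$ if $0<y_B(u)<\infty$. In that case $\zeta(v,u)$ is infinite for $v$ to the left of $B$, equals $x_B(v)/y_B(u)$ on $B$, and vanishes to the right of $B$. So $B$ is unique, and $B\subset(0,u)$.

For almost every unattached $u$, there is $m(u)\in[0,u]$, lying in no block, such that $\zeta(v,u)=\infty$ for $v<m(u)$ and $\zeta(v,u)=0$ for $v>m(u)$. Indeed, finite positive values at two different points $v$ would attach $u$ to a block. We discard exceptional null sets of $u$ as they arise.

Let $\eta,\eta_1,\eta_2,\ldots$ be independent copies of $u\zeta(u\Theta,u)$, where $\Theta$ is uniform on $(0,1)$. They are independent of the $E_i$, and we suppress their dependence on $u$. Given $\Gamma_{j+1}$, the ratios $\Gamma_i/\Gamma_{j+1}$, $i\le j$, are uniform order statistics.

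Let $f\ge0$ be continuous with compact support in $(0,\infty)$. Integrate the bounds of *Lemma C.1* against $f(j/t)\,dt/t$, and substitute $u=\Gamma_{j+1}/t$. The two bounds then agree, because $\Gamma_{j+1}$ has a density. We obtain

$$q_j\int f(w)\frac{dw}{w}=\int_0^\infty\mathbb E\left[f\!\left(\frac{ju}{\Gamma_{j+1}}\right);\ \sum_{i=1}^j\eta_i<\Gamma_{j+1}\right]\frac{du}{u}. \tag{C.3}$$

*Step 2: the exponential rate.* Define

$$L_u(\lambda):=\mathbb E[e^{-\lambda\eta};\eta<\infty],\qquad r(u):=\inf_{0\le\lambda<1}\frac{L_u(\lambda)}{1-\lambda}.$$

We claim that $r(u)\le r<1$ for almost every $u$.

Choose $j$ with $q_j<1/4$. For large $n$, Eq. **C.1** shows that $X_{(1)}\ge nX_{(j+1)}/(2j)$ with probability above $1/2$. For small fixed $\varepsilon$, the event $\varepsilon/n<\Theta_{(1)}<\Theta_{(j+1)}<1/(\varepsilon n)$ also has probability above $1/2$. Therefore $Q(\varepsilon/n)\ge nQ(1/(\varepsilon n))/(2j)$.

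Taking $n=\lceil1/(\varepsilon u)\rceil$ gives $Q(\delta u)\ge cQ(u)/u$ for small $u$, where $\delta=\varepsilon^2/2$ and $c>0$. Two applications show that $\zeta_s(\delta^2u,u)\to\infty$ for each $u>0$. Hence $\mathbb P(\eta=\infty)\ge\delta^2$, and $r\le1-\delta^2$ by Eq. **C.3**.

The theorem of Chernoff (17), applied to $\eta_i-E_i$ after conditioning on finiteness, gives $\mathbb P(\sum_{i\le j}\eta_i\le\Gamma_j)^{1/j}\to r(u)$. Suppose that $r(u)>r'>r$ on a set of positive measure inside a compact subinterval of $(0,\infty)$. Choose $f\le1$ equal to one on an interval so long that $\mathbb P\{f(ju/\Gamma_{j+1})<1\}\le(r'/2)^j$ on this set. Eq. **C.3** and Fatou's lemma give $q_j/r'^j\to\infty$, contrary to the definition of $r$. This proves the claim.

**In steps 3 to 6, we assume that a block $B_0$ exists and derive a contradiction.** Put $p:=1-r>0$. If $u$ lies in a block $B=(\beta_-,\beta_+)$, then $r(u)\ge\mathbb P(\eta=0)\ge1-\beta_-/u$. Hence $r>0$, and every block satisfies

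$$0<\beta_-<\beta_+\le\beta_-/p. \tag{C.4}$$

*Step 3: tilting.* If $r(u)=0$, then $\eta=\infty$ almost surely, and $u$ contributes nothing to Eq. **C.3**. Otherwise $L_u(\lambda)/(1-\lambda)$ is strictly log-convex and has a unique minimizer $\lambda=\lambda(u)\in[0,1)$. Put $w(u):=(1-\lambda)u$.

If $\lambda>0$, stationarity reads $\mathbb E[\eta e^{-\lambda\eta};\eta<\infty]=r(u)$, so $u$ is attached to a block. Since $xe^{-x}\le e^{-x/2}$, we also get $\lambda r(u)\le L_u(\lambda)^{1/2}$, that is, $\lambda^2r(u)\le1-\lambda$. In all cases, therefore,

$$w(u)\ge u\,r(u)/4. \tag{C.5}$$

Let $\tilde\eta_i$ be independent with the law of $\eta$ reweighted by $e^{-\lambda\eta}1_{\{\eta<\infty\}}/L_u(\lambda)$. Put $\Delta_j:=\Gamma_{j+1}/(1-\lambda)-\sum_{i\le j}\tilde\eta_i$. Tilting the gamma variable as well, the integrand of Eq. **C.3** with respect to $du$ becomes

$$\frac{r(u)^j}{w(u)}\,\mathbb E\left[f\!\left(\frac{jw(u)}{\Gamma_{j+1}}\right)e^{-\lambda\Delta_j};\ \Delta_j>0\right]. \tag{C.6}$$

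For a block $B$ and $z>0$, define the real-analytic functions

$$\Phi(z):=\beta_-+\int_B(1-e^{-zx_B(v)})\,dv,\qquad\xi:=z\Phi',\qquad\chi:=-z^2\Phi''.$$

The function $\Phi$ increases from $\beta_-$ to $\beta_+$. The functions $\xi$ and $\chi$ are positive and tend to zero at both $0$ and $\infty$. Moreover $\xi\le\beta_+-\beta_-$, and the Cauchy–Schwarz inequality gives

$$\xi^2\le\chi\,(\beta_+-\Phi). \tag{C.7}$$

If $\lambda(u)>0$ and $u$ is attached to $B$, call $z=\lambda u/y_B(u)$ the *parameter* of $u$. The definition of $r(u)$ and stationarity become

$$u-r(u)w(u)=\Phi(z),\qquad r(u)\lambda u=\xi(z). \tag{C.8}$$

If instead $\lambda(u)=0$, then $u-r(u)w(u)=u\,\mathbb P(\eta=\infty)$, which lies in no block.

*Step 4: localization.* Fix an open interval $J$ whose closure lies in $\{w:pw\in B_0\}$, and let $f$ be supported in $J$. Choose $C$ so that

$$\mathbb P(w\Gamma_{j+1}/j\notin[1/C,C])\le(r/2)^j\qquad(w\in J,\ j\ge1).$$

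The substitution $w=ju/\Gamma_{j+1}$ shows that the points $u\notin[1/C,C]$ contribute $O((r/2)^j)$ to Eq. **C.3**. Eqs. **C.5** and **C.6**, with the exponential concentration of $\Gamma_{j+1}/j$ at one, then give the following.

**(L)** For each $\varepsilon>0$, the points $u$ with $u\notin[1/C,C]$, or $r(u)\le r-\varepsilon$, or $\operatorname{dist}(w(u),\operatorname{supp}f)\ge\varepsilon$ contribute $O(r_1^j)$ to Eq. **C.3**, for some $r_1<r$.

So it suffices to integrate over

$$\mathcal U_\varepsilon:=\{u\in[1/C,C]:r-\varepsilon<r(u)\le r,\ \operatorname{dist}(w(u),J)<\varepsilon\}.$$

We claim that $\lambda(u)\ge\varepsilon$ on $\mathcal U_\varepsilon$ for some $\varepsilon\in(0,r/2)$. If not, there are $u_i\in[1/C,C]$ with $r(u_i)\to r$, $\lambda(u_i)\to0$, and $w(u_i)\to w\in\overline J$. Then $u_i-r(u_i)w(u_i)\to pw\in B_0$. For large $i$, it follows that $\lambda(u_i)>0$ and that $u_i$ is attached to $B_0$. The parameters $z_i$ converge to $\Phi^{-1}(pw)\in(0,\infty)$. But Eq. **C.8** gives $\xi(z_i)\to0$, which is impossible.

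Fix such an $\varepsilon$. By Eq. **C.8**, $\xi(z)$ is bounded away from zero on $\mathcal U_\varepsilon$. The blocks involved are disjoint subintervals of $(0,C)$ whose lengths are bounded below, so they are finite in number. The parameters therefore lie in one compact interval $K\subset(0,\infty)$.

*Step 5: the constant in front of the exponential.* Let $u\in\mathcal U_\varepsilon$. By stationarity, $E_i/(1-\lambda)-\tilde\eta_i$ has mean zero. Its variance is $\sigma^2=\mathbb E\tilde\eta_1^2$, so

$$\lambda^2\sigma^2=\frac{\chi(z)}{r(u)w(u)}.$$

For independent, identically distributed summands with finite variance and bounded density, the densities of the standardized sums converge uniformly to the normal density [ref. 14, §46]. Hence $\sqrt{2\pi j}$ times the expectation in Eq. **C.6** tends to $f(w(u))/(\lambda\sigma)$. This quantity is also at most $\sup f/\varepsilon$, because the density of $\Gamma_{j+1}$, and hence that of $\Delta_j$, is at most $(2\pi j)^{-1/2}$.

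Let $\mathcal C:=\{u\in\mathcal U_\varepsilon:r(u)=r\}$. Dominated convergence gives

$$\sqrt{2\pi j}\,r^{-j}q_j\int f(w)\frac{dw}{w}\ \longrightarrow\ \int_{\mathcal C}f(w(u))\sqrt{\frac{r}{w(u)\chi(z)}}\,du. \tag{C.9}$$

The factor $\sqrt{2\pi j}\,r^{-j}q_j$ does not depend on $f$. So the right side is a fixed finite multiple of $\int f(w)\,dw/w$.

On $\mathcal C$, Eq. **C.8** gives $u=u_B(z)$ and $w(u)=w_B(z)$, where for all $z>0$ we define

$$u_B:=\frac{\Phi-\xi}{p},\qquad w_B:=\frac{u_B-\Phi}{r}.$$

Since $z\xi'=\xi-\chi$,

$$zu_B'=\frac\chi p,\qquad zw_B'=\frac{\chi-p\xi}{pr}.$$

By Eq. **C.4**, $u_B>\beta_-/p\ge\beta_+>\Phi$. So $w_B$ is positive. Its limits at $0$ and $\infty$ are $\beta_-/p$ and $\beta_+/p$, so it is nonconstant and bounded away from zero.

Call $(B,z)$ *active* if some $u\in\mathcal C$ is attached to $B$ with parameter $z$. Changing variables in Eq. **C.9** gives a finite constant $c_*$ such that, for almost every $w\in J$,

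$$\sum_{\substack{(B,z)\text{ active}\\ w_B(z)=w}}\frac{\sqrt{\chi(z)}}{|\chi(z)-p\xi(z)|}=\frac{c_*}{\sqrt w}. \tag{C.10}$$

We next show that this sum is nonempty for almost every $w\in J$. For each $w\in J$, there are $u_i\in\mathcal U_\varepsilon$ with $r(u_i)\to r$ and $w(u_i)\to w$. Otherwise (L), applied to an $f$ supported near $w$, would give $q_j=O(r_1^j)$ with $r_1<r$.

Along a subsequence, the $u_i$ are attached to one block $B$ and their parameters tend to some $z\in K$. By Eq. **C.8**,

$$u_i\to u:=u_B(z),\qquad w=w_B(z),\qquad y_B(u_i)\to\frac{\xi(z)}{rz}.$$

If $y_B$ is continuous at $u$, then $u$ is attached to $B$. The number $\lambda=zy_B(u)/u=1-w/u$ lies in $(0,1)$ and is a stationary point of $L_u(\lambda)/(1-\lambda)$, with value $r$. So $(B,z)$ is active. Each $y_B$ has only countably many discontinuities and each $u_B$ is injective, so only countably many $w$ escape this argument.

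*Step 6: analytic continuation.* Each of the finitely many functions $w_B$ has finitely many critical points in $K$. Choose an open interval $J'\subset J$ that avoids their critical values on $K$ and their values at the endpoints of $K$. Over $J'$, the solutions $z\in K$ of $w_B(z)=w$ form finitely many analytic branches. On some subset of $J'$ of positive measure, the set $I$ of active branches is fixed and nonempty. By analyticity, Eq. **C.10** holds on all of $J'$ when the sum is taken over $I$.

Each branch in $I$ extends to the inverse of $w_B$ on a maximal open subinterval of $(0,\infty)$ free of critical points. The domain of this inverse has a positive left endpoint. Let $w_*>0$ be the largest of these finitely many endpoints. The identity with the sum over $I$ persists on $(w_*,\sup J')$.

As $w\downarrow w_*$, some branch $z(w)$ tends to an endpoint of its interval. There are three possibilities.

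1) The endpoint is a critical point. Then $\chi-p\xi\to0$, while $\chi$ has a positive limit.
2) The endpoint is $\infty$. Then Eq. **C.7** gives $|\chi-p\xi|/\sqrt\chi\le\sqrt\chi+\sqrt{\beta_+-\Phi}\to0$.
3) The endpoint is $0$. Then $w_B$ is increasing on the interval, so $0<\chi-p\xi<\chi$ and $|\chi-p\xi|/\sqrt\chi\le\sqrt\chi\to0$.

In each case, one term of the sum tends to infinity. The other terms are positive, and $c_*/\sqrt w$ stays bounded. This contradiction shows that there are no blocks, whatever the sequence $(s_k)$.

*Step 7: conclusion.* If $\overline F$ were not slowly varying, there would be $c<1$ and $t_k\to\infty$ with $\overline F(2t_k)\le c\overline F(t_k)$. With $s_k=1/\overline F(t_k)$, we would have $t_k\le Q(v/s_k)\le2t_k$ for $c<v<1$, and a block would exist. Hence $\overline F\in RV_0$.

With no blocks, *Lemma C.1* for $j=1$ gives

$$q_1=\int_0^\infty t^2e^{-tu}\{u-m(u)\}\,du\qquad(t>0).$$

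By uniqueness of Laplace transforms, $m(u)=pu$ almost everywhere, where now $p:=1-q_1$. Step 2 gives $p\ge\delta^2>0$. The limit $\zeta$ is thus the same for every sequence $(s_k)$, and monotonicity gives Eq. **C.2**.

Take $v=1$ in Eq. **C.2**. For large $s$, we get $h(s)\le u$ if $u>1/p$, and $h(s)\ge u$ if $u<1/p$. Therefore $h(s)\to1/p$, and the sufficiency part identifies the limit as $\mathrm{Geo}(p)$. ∎
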